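# Average-Case Analysis of the Quickhull Algorithm in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse Quickhull on $m$ independent random points in a fixed dimension $n$. The points have density proportional to $(1-\|x\|^2)^k$ on the unit ball, or are uniform on the unit sphere. Quickhull leaves two choices open: which facet to process next, and where to store a point that lies beyond several new facets.

With furthest-first selection and storage along rays from an interior point, the expected running time is $O(m)$ in the ball and $O(m\ln m)$ on the sphere. The expected number of created facets is then within a constant factor of the expected output size. If an adversary makes both choices, the running time is quadratic up to logarithmic factors, for every $n\ge3$. The upper bound holds because, with high probability, no insertion order creates more than $O(m(\ln m)^{\lceil n/2\rceil})$ facets.

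## 1. Introduction

### 1.1. *The Problem*

Given $a_1,\dots,a_m\in\mathbb R^n$, we want all facets of $\mathrm{Conv}(a_1,\dots,a_m)$. If the origin is an interior point, this is equivalent to finding all vertices of
$$X=\{x\mid a_1^Tx\le1,\dots,a_m^Tx\le1\}.$$
The Beneath-Beyond Algorithm and its counterpart for $X$, the Double Description Method, insert the $a_i$ one at a time. Their effort depends on the insertion order, and the intermediate polytopes can be much more complicated than the final one [2].

Borgwardt [6] analysed these methods for rotation-symmetric random data inserted in their incoming order. His argument uses the fact that the point inserted last is distributed like every earlier one. This fails for the Quickhull Algorithm of Barber, Dobkin and Huhdanpaa [5], which inserts a point that is furthest beyond a current facet. Each choice then depends on the whole sample and on all earlier choices. Borgwardt suggests that Quickhull might beat the pivoting methods on average, and he leaves its probabilistic analysis open because of these dependencies [6, Sections 1.1 and 7].

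In the plane Quickhull splits into separate subproblems. There Overmars and van Leeuwen [17] proved linear expected time for uniform points in a convex region, and Goodrich and Kitagawa [11] did the same for a randomized variant. For $n\ge3$ the regions beyond different facets overlap, and one insertion may destroy many facets. The time bounds in [5] assume that the execution satisfies certain balance conditions, and we know of no unconditional average-case analysis.

Other algorithms are better understood. The randomized algorithm of Clarkson and Shor [8] attains the running times of Theorem 1 below, and partially randomized orders are treated in [1]. For methods designed for random input see [12]. These analyses do not apply to the order chosen by Quickhull.

### 1.2. *The Task of This Paper*

We use the distributions of [6]. Let $\Omega_n$ be the unit ball and $\omega_n$ the unit sphere. For $k>-1$, let $\mu_k$ have density proportional to $(1-\|x\|^2)^k$ on $\Omega_n$. Let $\mu_{-1}$ be uniform on $\omega_n$.

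**Stochastic Model.** The dimension $n\ge2$ and the parameter $k\ge-1$ are fixed. The points of $A=\{a_1,\dots,a_m\}$ are independent with distribution $\mu_k$, and $m$ is sufficiently large.

The points are almost surely in general position, which we assume throughout. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $n$, $k$ and other fixed parameters, but not on $m$. Put
$$D=n+1+2k,\qquad \gamma=\frac{n-1}{D}.$$
Thus $\gamma<1$ exactly when $k>-1$. The number $\#(V)$ of facets of $\mathrm{Conv}(A)$ has expectation of order $m^\gamma$. For fixed $n$, the bounds in [6] for the Double Description Method and for Gift-Wrapping have order $m^{1+\gamma}$.

Quickhull stores every point outside the current polytope at one facet beyond which it lies. An *execution* is a run with any admissible choices (see Section 2). We write

- $W$ for the number of facets that it creates,
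- $T$ for the number of tests of a point against a new facet,
- $s$ for the number of arithmetical operations.

We single out one way to make the choices. Let $o$ be the centroid of the initial simplex.

**Rule F (furthest first).** Process the facet whose furthest stored point has the greatest Euclidean distance from the facet's hyperplane.

**Rule R (rays).** Store $a$ at the facet through which the segment $[o,a]$ leaves the current polytope.

Rule F is an option of the Qhull program. Rule R is familiar from randomized incremental algorithms [16, Chapter 9].

### 1.3. *The Main Results*

All three theorems refer to the model above.

**Theorem 1.** *Quickhull with Rules F and R satisfies*
$$E(W)\le C\,E(\#(V)),\qquad E(s)\le\begin{cases}Cm&\text{if }k>-1,\\ Cm\ln m&\text{if }k=-1.\end{cases}$$
*No other rules give $E(W)$ or $E(T)$ a smaller order of growth.*

The second theorem covers every execution, and every other ordering heuristic as well. The order may be chosen with full knowledge of $A$.

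**Theorem 2.** *With probability at least $1-m^{-2n}$ the following statements hold.*

(a) *Every order of inserting points of $A$ creates at most $Cm(\ln m)^{\lceil n/2\rceil}$ facets in total.*

(b) *Every order that inserts only vertices of $\mathrm{Conv}(A)$ creates at most $Cm^\gamma(\ln m)^{\lceil n/2\rceil+1}$ facets in total.*

(c) *Every execution of Quickhull has $s\le Cm^2(\ln m)^{\lceil n/2\rceil}$, apart from the cost of making its choices.*

*The same bounds hold for the expectations of the respective maxima.*

In particular, on the sphere every execution creates only a polylogarithmic factor more facets than it outputs. The next theorem shows that (a) and (c) are sharp up to logarithms. Hence some restriction on the choices is necessary in Theorem 1.

**Theorem 3.** *Let $n\ge3$. With probability at least $1-m^{-2n}$ there is an execution of Quickhull, with adversarial choices of facets and of storage, that inserts at least $cm/\ln m$ points and reassigns points at least $cm^2/\ln m$ times.*

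We never condition on the history of the algorithm. The upper bounds are proved for a whole class of executions at once, in terms of quantities that depend only on the sample.

Theorem 1 builds on the packing argument for furthest-point insertion [10], [14]. Counting reassignments scale by scale is known from Delaunay refinement [13]. We combine these ideas with a random local scale, which avoids any loss of logarithms. Theorem 2 builds on Macbeath regions and economic cap coverings [9], [3], which Bárány and Larman [4] used to count faces of lattice polytopes. We cover a whole increasing chain of polytopes at once, with weights that accommodate the singular measure on the sphere.

## 2. The Algorithm

A point is *beyond* a facet if the facet's hyperplane strictly separates it from the interior of the polytope. The points stored at a facet form its *outside set*.

#### Initialization

Find the points with largest and smallest value of each coordinate. Let $P_0$ be a simplex of largest volume spanned by these points. (If they span none, take any $n+1$ input points.) Store each point outside $P_0$ at some facet beyond which it lies.

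#### Typical Step

For $t=0,1,\dots$, while some outside set is nonempty:

1. Choose a facet of $P_t$ with nonempty outside set. Let $p$ be the point of that set furthest from the facet's hyperplane.
2. Delete all facets beyond which $p$ lies. Create the facets of $P_{t+1}=\mathrm{Conv}(P_t,p)$ that contain $p$. These are the *new* facets.
3. Test the other points stored at deleted facets against the new facets. Store each at some new facet beyond which it lies, and discard it if there is none.

Every execution ends with $\mathrm{Conv}(A)$ [5].

Put $\delta_t=\max_i\operatorname{dist}(a_i,P_t)$. This sequence is nonincreasing. Call an execution *$\vartheta$-deep* if in every step $t$ the inserted point has distance at least $\vartheta\delta_t$ from the hyperplane of the chosen facet.

**Lemma 1.** *Rule R can be maintained in step 3. If $P_0$ contains the ball of radius $c_1$ about $o$, then the execution given by Rules F and R is $(c_1/2)$-deep.*

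*Proof.* Let $a\notin P_t$. Almost surely $[o,a]$ meets the boundary of $P_t$ at a relative interior point $z$ of a facet $F$. If $F$ survives, it remains the exit facet. If $F$ is deleted and $a\notin P_{t+1}$, the exit facet is new, because the segment meets no other facet of $P_t$. Write the hyperplane of a new facet $G$ as $x_G^T(y-o)=1$. The exit facet maximizes $x_G^T(a-o)$, so the tests of step 3 identify it.

By similar triangles, the distance of $a$ from the hyperplane of $F$ is
$$\|a-z\|\,\frac{\operatorname{dist}(o,\operatorname{aff}F)}{\|z-o\|}\ge\frac{c_1}{2}\operatorname{dist}(a,P_t).$$
Rule F selects the largest of these distances. $\square$

## 3. Deterministic Complexity Considerations

### 3.1. *Counting Operations*

The deleted facets form a connected set and are found by a graph search. Each facet is created once and deleted at most once. Linking the new facets by sorting, and keeping a priority queue for Rule F, cost $O(\ln m)$ per facet. Hence
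$$s\le C(m+T+W\ln m),\qquad T\le mW,\qquad W\le m^n. \tag{1}$$

**Lemma 2.** *If all input points are vertices of $\mathrm{Conv}(A)$, every execution has $T\ge m\ln m-Cm$.*

*Proof.* Let $\Phi=\sum_Fm_F\ln m_F$, where $m_F$ is the size of the outside set of $F$. Initially $\Phi\ge m\ln m-Cm$, and finally $\Phi=0$. No point is ever discarded. A step that distributes $N$ points over $b$ new facets makes $Nb$ tests and decreases $\Phi$ by at most
$$(N+1)\ln(N+1)-N\ln(N/b)\le1+N+N\ln b\le1+Nb.$$
There are at most $m$ steps. $\square$

**Lemma 3.** *For every insertion order and every $Y\subset A$, at most $C\,\#(Y)^{\lceil n/2\rceil}$ created facets have all their vertices in $Y$.*

*Proof.* Let $p$ be the last inserted vertex of such a facet $F$, and let $Y_p$ consist of the points of $Y$ inserted no later than $p$. Either $Y_p$ is the vertex set of $F$, or $F$ is a facet of $\mathrm{Conv}(Y_p)$ containing $p$. By the Upper Bound Theorem [15], the vertex figure at $p$ has at most $C\,\#(Y)^{\lfloor(n-1)/2\rfloor}$ facets. Sum over $p\in Y$. $\square$

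### 3.2. *Covering the Facets of a Chain*

Fix $0\le\beta\le1$, and let $0<\eta\le1$. On $\Omega'=(1+\eta)\Omega_n$ put $w(x)=1+\eta-\|x\|$. For $x\in\Omega_n$, the condition $x\pm y\in\Omega'$ is equivalent to
$$\|y\|^2+2|x^Ty|\le w(x)(1+\eta+\|x\|). \tag{2}$$
It holds on the cylinder centred at $0$ with axis parallel to $x$, half-height $w(x)/4$ and radius $\sqrt{w(x)}/2$. This cylinder has volume $c_0w(x)^{(n+1)/2}$, where $c_0$ depends only on $n$. Define
$$v(x)=c_0\,\eta^{(n+1)/2}\bigl(w(x)/\eta\bigr)^\beta.$$
On $\Omega_n$ we have $w\ge\eta$, so $v(x)$ is at most the volume of the cylinder.

**Lemma 4.** *Let $P_0\subset\dots\subset P_M\subset\Omega_n$ be simplicial $n$-polytopes. There are points $x_1,\dots,x_J\in\Omega_n$ and convex bodies $N_j=-N_j$ with*
$$x_j+N_j\subset\Omega',\qquad\operatorname{vol}N_j=v(x_j),$$
*such that every facet of every $P_l$ lies in one of the sets $x_j+(3n+2)N_j$. Moreover,*
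$$J\le\begin{cases}C\eta^{\beta-(n+1)/2}&\text{if }\beta<1,\\ C\eta^{-(n-1)/2}\ln(4/\eta)&\text{if }\beta=1,\end{cases}$$
*where $C$ depends only on $n$ and $\beta$.*

*Proof.* Put $P_{M+1}=\Omega'$, and for $l\le t\le l+1$ put $P_t=(l+1-t)P_l+(t-l)P_{l+1}$. These convex bodies increase with $t$, and their volume is continuous.

Let $F$ be a facet of $P_l$, where $l\le M$, and let $x$ be its centroid. For $t\ge l$ consider
$$N(x,t)=\{y\mid x\pm y\in P_t\}.$$
Since $F$ is a simplex, $F\subset x+nN(x,t)$. The volume of $N(x,t)$ is continuous in $t$, because its increments are at most twice those of $\operatorname{vol}P_t$. It is $0$ at $t=l$ and at least $v(x)$ at $t=M+1$. Choose $t_F$ at which it equals $v(x)$, and assign to $F$ the pair $(x,N)$ with $N=N(x,t_F)$.

Go through the facets in order of nonincreasing $t_F$. Keep a pair if $x+\frac12N$ is disjoint from the corresponding sets of all pairs kept so far.

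Suppose that $(x,N)$ is not kept. Then there are a kept pair $(x',N')$ with time $t'\ge t_F$ and a point
$$z=x+y/2=x'+y'/2,\qquad y\in N,\quad y'\in N'.$$
Let $u\in N$. The point $z\pm u/2$ is the midpoint of $x+y$ and $x\pm u$, so it belongs to $P_{t'}$. Therefore
$$x'\pm u/3=\tfrac23(z\pm u/2)+\tfrac13(x'-y')\in P_{t'}.$$
Thus $N\subset3N'$ and $x-x'\in2N'$. It follows that $F\subset x'+(3n+2)N'$.

It remains to count the kept pairs. As $w$ is concave and nonnegative on $\Omega'$, its values on $x+\frac12N$ lie between $w(x)/2$ and $3w(x)/2$. So the integral of $1/v$ over this set is at least $\frac23\,2^{-n}$. The kept sets are disjoint and lie in $\{w\ge\eta/2\}$. Hence
$$J\le C\int_{\{w\ge\eta/2\}}\frac{dz}{v(z)}\le C\eta^{\beta-(n+1)/2}\int_{\eta/2}^2w^{-\beta}\,dw.\qquad\square$$

## 4. Caps and Their Probabilities

Map $y\in\Omega_n$ to $\hat y=(y,\sqrt{1-\|y\|^2})\in\mathbb R^{n+1}$, and define the metric $d(y,z)=\|\hat y-\hat z\|$. For $u\in\omega_n$,
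$$d(u,y)^2=2(1-u^Ty). \tag{3}$$
So the $d$-ball of radius $r$ about $u$ is the part of $\Omega_n$ cut off by a halfspace. We call it a *cap of radius $r$*.

The marginal density of $\mu_k$ is proportional to $(1-h^2)^{(n-1)/2+k}$; see [6, (35)]. The same formula holds for $k=-1$. Integrating the marginal and the radial distribution gives
$$cr^D\le\mu_k(\text{cap of radius }r)\le Cr^D\qquad(0<r\le2), \tag{4}$$
$$\mu_k\{y\mid\|y\|\ge1-t\}\le Ct^{k+1}\qquad(t>0). \tag{5}$$

Put $r_*=m^{-1/D}$. There are at least $cr_*^{-(n-1)}=cm^\gamma$ disjoint caps of radius $r_*$. Each contains an input point with probability at least $c$, and then it contains a vertex of $\mathrm{Conv}(A)$. Since each facet has $n$ vertices,
$$E(\#(V))\ge cm^\gamma. \tag{6}$$

**Remark 1.** If the caps of radius $\varepsilon$ about the $2n$ points $\pm e_j$ all meet $A$, then the coordinate extremes lie within $\varepsilon$ of these points. An affinely independent set of $n+1$ of the points $\pm e_j$ contains exactly one antipodal pair. So for small $\varepsilon$, after permuting coordinates and changing signs, the vertices of $P_0$ lie within $\varepsilon$ of
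$$e_1,-e_1,-e_2,\dots,-e_n. \tag{7}$$
In particular, with probability at least $1-Ce^{-cm}$, the simplex $P_0$ contains a ball of fixed radius $c_1>0$ about $o$.

Section 6 also uses the following consequence of the relative deviation inequalities of Vapnik and Chervonenkis [7, Theorem 5.1].

**Lemma 5.** *For a class $\mathcal C$ of semialgebraic sets of bounded description complexity there is a constant $K$ such that, with probability at least $1-m^{-2n}$, a sample $A$ of $m$ independent points from a distribution $\mu$ satisfies*
$$\tfrac12m\mu(S)-K\ln m\le\#(A\cap S)\le2m\mu(S)+K\ln m\qquad\text{for all }S\in\mathcal C.$$

## 5. The Expected Complexity of Deep Executions

### 5.1. *The Local Scale of a Point*

For each $i$ and $u\in\omega_n$ define
$$\nu_i(u)=\min_{j\ne i}d(u,a_j),\qquad r_i=\max\Bigl\{r_*,\ \max_{u\in\omega_n}\bigl(\nu_i(u)-\tfrac12d(u,a_i)\bigr)\Bigr\}.$$
Thus $r_i$ measures the size of the empty caps near $a_i$. Let
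$$z_i=\min_{u\in\omega_n}d(u,a_i)=\sqrt{2(1-\|a_i\|)}.$$
Let $Z_i$ be the number of input points within $d$-distance $32r_i$ of $a_i$. Put $Y_i=Z_i^n$ if $z_i\le4r_i$, and $Y_i=0$ otherwise. None of these quantities refers to the algorithm.

**Lemma 6.** $E(Y_i)\le Cm^{\gamma-1}$.

*Proof.* Condition on $a_i$, and let $t\ge r_*$. If $r_i>t$, some $u$ has $\nu_i(u)>t+d(u,a_i)/2$. Let $j\ge0$ be minimal with $d(u,a_i)\le2^jt$. Then $\nu_i(u)>2^{j-2}t$.

The unit vectors within $d$-distance $2^jt$ of $a_i$ have a net of mesh $2^{j-3}t$ with at most $C$ points. We choose it depending only on $a_i$, $j$ and $t$. By the triangle inequality, the cap of radius $2^{j-3}t$ about some net point contains none of the other $m-1$ points. By (4),
$$P(r_i>t\mid a_i)\le\sum_{j\ge0}Ce^{-cm(2^jt)^D}\le Ce^{-c(t/r_*)^D}. \tag{8}$$

Now consider the event $2^{j-1}r_*<r_i\le2^jr_*$, where $j\ge0$. On it $Y_i=0$ unless $z_i\le2^{j+2}r_*$. In that case all points counted by $Z_i$ lie in a cap of radius $36\cdot2^jr_*$ determined by $a_i$. The number of other points in this cap is binomial with mean at most $C2^{jD}$, so its $2n$-th moment is at most $C2^{2njD}$.

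Apply the Cauchy–Schwarz inequality and (8) conditionally, and then average over $a_i$. This gives
$$E(Y_i)\le C\sum_{j\ge0}2^{njD}e^{-c2^{jD}}\,P(z_i\le2^{j+2}r_*).$$
By (5) the last probability is at most $C(2^jr_*)^{2k+2}$. The series converges, and $r_*^{2k+2}=m^{\gamma-1}$. $\square$

### 5.2. *The Effort Spent on One Point*

Fix $\vartheta>0$ and any $\vartheta$-deep execution. Distances between points in this subsection are measured by $d$. Put $\sigma_t=\sqrt{2\delta_t}\le2$.

Let $F$ be a facet of $P_t$ with outer unit normal $u$ and hyperplane $u^Ty=h$. By (3), the points on or beyond this hyperplane form the cap of radius $R_F=\sqrt{2(1-h)}$ about $u$. We call it the cap of $F$. Every $a_j$ satisfies $u^Ta_j\le h+\delta_t$, that is, $R_F^2\le d(u,a_j)^2+\sigma_t^2$. Consequently, for every $i$,
$$R_F\le\sigma_t+\nu_i(u)\le\sigma_t+r_i+\tfrac12d(u,a_i). \tag{9}$$

**Lemma 7.** *Let $\varrho\ge\max(r_i,\sigma_t)$ and $b\ge0$. If the cap of $F$ contains a point within $b\varrho$ of $a_i$, then*
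$$d(u,a_i)\le(4+2b)\varrho,\qquad R_F\le(4+b)\varrho,$$
*and the whole cap lies within $(8+3b)\varrho$ of $a_i$.*

*Proof.* By (9), $d(u,a_i)\le R_F+b\varrho\le(2+b)\varrho+d(u,a_i)/2$. This gives the first bound. Substituting it into (9) gives the second. Their sum gives the third. $\square$

Say that step $t$ *involves* $a_i$ if $a_i$ lies beyond a facet deleted in that step. This includes all steps that insert $a_i$ or test it against new facets.

Let step $t$ involve $a_i$ and insert $p$, and put $\varrho=\max(r_i,\sigma_t)$. The cap of a deleted facet contains both $a_i$ and $p$. Lemma 7 with $b=0$ yields
$$z_i\le4\varrho,\qquad d(p,a_i)\le8\varrho. \tag{10}$$
The cap of each new facet contains $p$, and $\sigma_{t+1}\le\sigma_t$. Lemma 7 with $b=8$ therefore shows that
$$\text{all vertices of the new facets lie within }32\varrho\text{ of }a_i. \tag{11}$$

**Lemma 8.** *Suppose $\sigma_t\ge r_i$. Let $q$ be inserted in a step $t'\le t$, with $d(q,a_i)\le32\sigma_t$. Then $q$ has distance at least $\vartheta\sigma_t/72$ from every point inserted before it. In particular, there are at most $C$ such points $q$.*

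*Proof.* Let $F$ be the facet chosen in step $t'$, with normal $u$. Since $\sigma_{t'}\ge\sigma_t$, Lemma 7 applies with $\varrho=\sigma_{t'}$ and $b=32$. It gives $R_F\le36\sigma_{t'}$. Deepness and (3) give
$$R_F^2-d(u,q)^2\ge\vartheta\sigma_{t'}^2.$$
An earlier point $q'$ belongs to $P_{t'}$, so $d(u,q')\ge R_F$. Hence
$$d(q,q')\ge R_F-d(u,q)\ge\frac{\vartheta\sigma_{t'}^2}{2R_F}\ge\frac{\vartheta\sigma_t}{72}.$$
The last assertion follows by comparing volumes of balls in $\mathbb R^{n+1}$. $\square$

Call a step involving $a_i$ *coarse for $i$* if $\sigma_t\ge r_i$, and *fine for $i$* otherwise. We group the steps into *phases* according to the interval $(2^{-j},2^{1-j}]$ that contains $\sigma_t$. We obtain three facts.

(i) *A coarse step creates at most $C$ facets.* By (11), their vertices are among the points counted in Lemma 8 and the $n+1$ initial vertices.

(ii) *Each phase has at most $C$ steps that are coarse for $i$.* Let $t$ be the last of them. By (10), all points inserted in these steps lie within $16\sigma_t$ of $a_i$, so Lemma 8 applies.

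(iii) *All steps that are fine for $i$ together create at most $Y_i$ facets.* Here $\varrho=r_i$. By (10) there is no such step unless $z_i\le4r_i$. By (11) the facets are distinct $n$-subsets of the $Z_i$ points near $a_i$.

### 5.3. *Proof of Theorem 1*

By (10), a step that is coarse for $i$ has $\sigma_t\ge\max(r_*,z_i/4)$. This bounds the number of phases with such steps. So (i)–(iii) give
$$T\le\sum_{i=1}^m\Bigl(C+C\ln\frac2{\max(r_*,z_i)}+Y_i\Bigr). \tag{12}$$
For $k>-1$ the logarithm has bounded expectation, by (5). For $k=-1$ it is at most $C\ln m$. By Lemma 6, the right side of (12) has expectation $O(m)$ and $O(m\ln m)$, respectively.

To bound $W$, consider the step that inserts $a_i$, if there is one. If it is fine for $i$, it creates at most $Y_i$ facets. If it is coarse for $i$, it creates at most $C$.

We count the insertions of the second kind in a phase $\sigma/2<\sigma_t\le\sigma$. By Lemma 8 their points have mutual distance at least $\vartheta\sigma/144$. By (10) they lie within $4\sigma$ of $\omega_n$. Since $\omega_n$ is covered by $C\sigma^{-(n-1)}$ balls of radius $\sigma$, there are at most $C\sigma^{-(n-1)}$ of them. Only phases with $\sigma\ge r_*$ contribute. Summing the geometric series gives
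$$W\le Cm^\gamma+\sum_{i=1}^mY_i. \tag{13}$$
By Lemma 6 the right side has expectation at most $Cm^\gamma$.

Inequalities (12) and (13) hold simultaneously for all $\vartheta$-deep executions. By Lemma 1 and Remark 1, Rules F and R give such an execution, with fixed $\vartheta$, outside an event of probability $Ce^{-cm}$. By (1) that event contributes $O(1)$ to the expectations. The upper bounds of Theorem 1 now follow from (1) and (6), since $m^\gamma\ln m=O(m)$ for $k>-1$.

Finally, every execution has $W\ge\#(V)$ and $T\ge m-n-1$. For $k=-1$, Lemma 2 applies. So the orders cannot be improved. $\square$

## 6. The Complexity of Arbitrary Executions

### 6.1. *Proof of Theorem 2*

Apply Lemma 4 to the chain of hulls produced by an insertion order. By John's theorem, each covering set $x+(3n+2)N$ lies in an ellipsoid
$$\mathcal E\subset x+(3n+2)\sqrt n\,N.$$
Let $\Sigma=\{y\in\Omega_n\mid\|y\|\ge1-\eta\}$.

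**Lemma 9.** *If $-1\le k\le0$ and $\beta=-k$, then $\mu_k(\mathcal E)\le C\eta^{D/2}$. If $k\ge-1$ and $\beta=1$, then $\mu_k(\mathcal E\cap\Sigma)\le C\eta^{D/2}$.*

*Proof.* We may assume that $\eta$ is small. Write $w=w(x)$.

First let $w\le4\eta$. Then $\|x\|\ge1-3\eta$, and (2) gives $|x^Ty|\le6\eta$ for $y\in N$. Hence $x^Tz\ge1-C\eta$ on $\mathcal E$. So $\mathcal E\cap\Omega_n$ lies in a cap of radius $C\sqrt\eta$, and both claims follow from (4).

Now let $w>4\eta$, and consider a sphere $r\omega_n$ with $1-w/4\le r\le1$. Here $r\ge1/2$ and $r-\|x\|\ge w/2$. The segments from $x$ to the points of $\mathcal E\cap r\omega_n$ lie in $\mathcal E$. Computing the volume of their union, we get
$$\operatorname{vol}\mathcal E\ge\frac1n\int_{\mathcal E\cap r\omega_n}\frac{(z-x)^Tz}{r}\,dS(z)\ge\frac{w}{2n}\operatorname{area}(\mathcal E\cap r\omega_n).$$
So $\mathcal E$ contains at most a fraction $Cv(x)/w$ of each such sphere.

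The shell $\Sigma$ consists of such spheres. Rotation symmetry and (5) give
$$\mu_k(\mathcal E\cap\Sigma)\le C\eta^{k+1}v(x)/w.$$
For $\beta=1$ this is the second claim.

All the spheres together have mass at most $Cw^{k+1}$. For $k\le0$, the density on $\{\|y\|<1-w/4\}$ is at most $Cw^k$. Thus $\mu_k(\mathcal E)\le Cw^kv(x)$. For $\beta=-k$ this is the first claim. $\square$

We work on the event of Lemma 5 for ellipsoids, their intersections with shells, and halfspaces. This event does not depend on the insertion order. Choose $\eta$ by
$$\eta^{D/2}=K'\ln m/m,$$
where $K'$ is a large constant.

(a) Let $k\le0$ and take $\beta=-k$. Lemma 4 gives $J\le Cm$. By Lemmas 9 and 5, each ellipsoid contains at most $C\ln m$ input points. By Lemma 3, it contains at most $C(\ln m)^{\lceil n/2\rceil}$ created facets. This proves (a) for $k\le0$. For $k>0$ we have $\mu_k\le C\mu_0$, so we use the values of $\eta$ and $\beta$ belonging to $k=0$.

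(b) By (4) and Lemma 5, every cap of radius $\sqrt{2\eta}$ meets $A$ if $K'$ is large enough. Hence $\mathrm{Conv}(A)\supset(1-\eta)\Omega_n$, and all vertices of $\mathrm{Conv}(A)$ lie in $\Sigma$. Take $\beta=1$. Then $J\le Cm^\gamma\ln m$, and each set $\mathcal E\cap\Sigma$ contains at most $C\ln m$ input points. Lemma 3 gives (b).

Part (c) follows from (a) and (1). By (1), the exceptional event contributes $O(1)$ to each expected maximum. $\square$

The proof of (a) for $k=-1$ uses only that the distribution is at most a constant times $\mu_{-1}$. This holds for the image of a bounded, compactly supported density on $\mathbb R^{n-1}$ under inverse stereographic projection. That map turns Delaunay simplices into facets, which gives the following.

**Corollary 1.** *Take $m$ independent points from a fixed bounded density with bounded support in $\mathbb R^{n-1}$. With probability at least $1-m^{-2n}$, incremental Delaunay triangulation creates $O(m(\ln m)^{\lceil n/2\rceil})$ simplices under every insertion order. In the plane this is $O(m\ln^2m)$ triangles.*

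### 6.2. *Proof of Theorem 3*

We let one facet rotate in small steps about a fixed ridge, carrying a constant fraction of all points. The next point to be inserted is always stored at a second, almost coplanar facet.

**Coordinates.** We work on the event of Lemma 5 for intersections of at most $2n+2$ halfspaces. On it, every cap of radius $C(\ln m/m)^{1/D}$ meets $A$. By Remark 1, after a signed permutation of the coordinates, an affine map within $o(1)$ of the identity takes the vertices of $P_0$ exactly to the points (7). Affine maps preserve executions, so we use the new coordinates $x^1,\dots,x^n$.

All input points now have norm at most $1+o(1)$. At least $cm$ of them satisfy $x^n\ge1/2$; we call these the *bulk*. Put
$$G=\{-e_1,\dots,-e_{n-1}\},\qquad L(x)=1+x^1+\dots+x^{n-1}.$$
Both $L$ and $x^n$ vanish on $G$.

Fix a small $\varepsilon>0$. The constants in $O(\varepsilon)$ below depend only on $n$. For $j=1,2$ let $U_j$ be the cube $\|x-e_j\|_\infty\le\varepsilon$. On these cubes $L=2+O(\varepsilon)$, and we put $\theta(x)=x^n/L(x)$.

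For every interval $I\subset[-\varepsilon^2,\varepsilon^2]$, the set $\{x\in U_j\mid\theta(x)\in I\}$ has probability at least $c(\varepsilon)|I|$:

- For $k>-1$, the density is bounded below on the part $x^j\le1-\varepsilon/2$ of $U_j$.
- For $k=-1$, the supporting surface in $U_j$ is a graph of bounded slope over the other coordinates. Along each of its $x^n$-curves, $\theta$ has bounded derivative and passes through all of $[-\varepsilon^2,\varepsilon^2]$.

By Lemma 5, the set therefore meets $A$ whenever $|I|\ge\Delta:=K''\ln m/m$, for a suitable constant $K''$.

**The points to be inserted.** Let $q$ be the input point with largest coordinate $x^2$. Then $q=e_2+o(1)$, and $\theta(q)\ne0$ by general position. Name the two points $q$ and $e_1$ as $p_0$ and $p_1$, in increasing order of $\theta$. We write
$$\theta_t=\theta(p_t),\qquad\Delta_t=\theta_t-\theta_{t-1}.$$
Thus $\theta_0$, $\theta_1$ and $\Delta_1$ are $o(1)$.

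Let $M=\lfloor\varepsilon^2/(4\Delta)\rfloor$. For $1\le t<M$ choose $p_{t+1}\in A$ in the cube that contains $p_{t-1}$, with
$$\max(\Delta,\Delta_t/4)\le\Delta_{t+1}\le2\max(\Delta,\Delta_t/4).$$
Inductively $\Delta_t\le\max(2\Delta,2^{1-t}\Delta_1)$. So all required intervals lie in $[-\varepsilon^2,\varepsilon^2]$, and the points exist. Moreover,
$$\Delta_{t+1}\ge\Delta_t/4\quad(t\ge1),\qquad\Delta_{t-1}\ge\Delta_t/2\quad(t\ge3). \tag{14}$$
For $t\ge1$, let $P_t$ be the convex hull of $G$, $-e_n$ and $p_0,\dots,p_t$.

**Two facets of $P_t$.** The affine function
$$b_t(x)=x^n-\theta_tL(x)$$
vanishes on $G$ and at $p_t$. It is negative at $-e_n$ and at all earlier $p_l$. Hence $B_t=\mathrm{Conv}(G,p_t)$ is a facet of $P_t$. The bulk and all later $p_l$ lie beyond it.

Let $p_t\in U_j$ and $p_{t-1}\in U_{j'}$, and define
$$\xi_t(x)=x^{j'}-\frac{p_t^{j'}}{L(p_t)}L(x).$$
This function vanishes at $p_t$ and on $G\setminus\{-e_{j'}\}$, and equals $-1$ at $-e_{j'}$. It is $O(\varepsilon)$ on $U_j$ and at $-e_n$, and $1+O(\varepsilon)$ on $U_{j'}$. It is at most $1+O(\varepsilon)$ on all of $A$. Put
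$$f_t=b_t+\kappa_t\xi_t,\qquad\kappa_t=\frac{\Delta_tL(p_{t-1})}{\xi_t(p_{t-1})}=(2+O(\varepsilon))\Delta_t.$$
Then $f_t$ vanishes at the $n$ vertices of
$$S_t=\mathrm{Conv}(G\setminus\{-e_{j'}\},\,p_{t-1},\,p_t).$$
It is negative at the other generators of $P_t$:

- At $-e_{j'}$ and $-e_n$ this is immediate.
- At $p_l\in U_j$ with $l\le t-2$, we have $b_t\le-(2-O(\varepsilon))\Delta_t$ and $\kappa_t\xi_t=O(\varepsilon)\Delta_t$.
- At $p_l\in U_{j'}$ with $l\le t-3$, (14) gives $b_t\le-(3-O(\varepsilon))\Delta_t$, while $\kappa_t\xi_t=(2+O(\varepsilon))\Delta_t$.

So $S_t$ is a facet of $P_t$. For $t<M$, (14) also gives
$$f_t(p_{t+1})\ge(\tfrac52-O(\varepsilon))\Delta_t,\qquad f_t(a)\le(2+O(\varepsilon))\Delta_t\quad\text{if }a\in A,\ b_t(a)\le0. \tag{15}$$

**The execution.** For $1\le t<M$ we maintain the following state.

$(*)$ The current polytope is $P_t$. The outside set of $B_t$ contains the bulk and $p_{t+2},\dots,p_M$. The outside set of $S_t$ contains $p_{t+1}$, and all its other points have $b_t\le0$.

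The simplex $P_0$ has facets $H_2$ and $H_n$ in the hyperplanes $x^2=0$ and $x^n=0$. They are distinct because $n\ge3$. Store $q$ at $H_2$. If $\theta(q)<0$, then $p_2\in U_2$, and we store $p_2$ at $H_2$ too. Store all other points with $x^n>0$ at $H_n$, and the rest arbitrarily. Process $H_2$, which inserts $q$.

If $\theta(q)<0$, then $H_n=B_1$ survives and $S_1$ is new. Among the points to be reassigned, only $p_2$ has $b_1>0$. Storing it at $S_1$ establishes $(*)$.

If $\theta(q)>0$, then $H_n$ is deleted, and both $B_1$ and $S_1$ are new. Store $p_2$ at $S_1$, and all other reassigned points with $b_1>0$ at $B_1$. Again $(*)$ holds.

Now assume $(*)$ for $t$, and process $S_t$. By (15), its furthest point is $p_{t+1}$. This point lies beyond $B_t$, so $B_t$ is deleted and its whole outside set is reassigned. Both $B_{t+1}$ and $S_{t+1}$ are new. If $t+1<M$, store $p_{t+2}$ at $S_{t+1}$. Store all other reassigned points with $b_{t+1}>0$ at $B_{t+1}$, and the rest arbitrarily. This restores $(*)$.

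After inserting $p_M$, finish in any way. We have $M\ge cm/\ln m$, and each of $M-1$ steps has reassigned the whole bulk. $\square$

## 7. Conclusions

For the distributions of [6] and fixed dimension, Quickhull with Rules F and R needs expected time $O(m)$, or $O(m\ln m)$ on the sphere. The bounds discussed in [6] for the Double Description Method and for Gift-Wrapping have order $m^{1+\gamma}$. As far as the growth in $m$ is concerned, this confirms Borgwardt's suggestion.

The freedom left in Quickhull matters even on random input. For $n\ge3$, Theorems 2 and 3 give
$$c\,\frac{m^2}{\ln m}\le E\Bigl(\max_{\text{executions}}T\Bigr)\le Cm^2(\ln m)^{\lceil n/2\rceil}.$$
On the sphere all executions create the same number of facets up to logarithmic factors. So the polynomial gap between the best and the worst execution comes from reassigning points.

Two questions remain open. First, the slow execution chooses the storing facet separately for each point. Implementations that process facets from a queue and store each point at the first suitable facet are covered by Theorem 2, but we do not know whether they achieve the bounds of Theorem 1. Second, we have not tracked the dependence on $n$. Our results therefore do not decide whether Quickhull reduces the overproduction factor $n$ found in [6].

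## References

1. Amenta, N., Choi, S., and Rote, G.: Incremental Constructions con BRIO, in *Proceedings of the 19th Symposium on Computational Geometry*, pp. 211–219, 2003.
2. Avis, D., Bremner, D., and Seidel, R.: How Good are Convex Hull Algorithms? *Computational Geometry* **7**, 265–301, 1997.
3. Bárány, I., and Larman, D.G.: Convex Bodies, Economic Cap Coverings, Random Polytopes, *Mathematika* **35**, 274–291, 1988.
4. Bárány, I., and Larman, D.G.: The Convex Hull of the Integer Points in a Large Ball, *Mathematische Annalen* **312**, 167–181, 1998.
5. Barber, C.B., Dobkin, D.P., and Huhdanpaa, H.: The Quickhull Algorithm for Convex Hulls, *ACM Transactions on Mathematical Software* **22**, 469–483, 1996.
6. Borgwardt, K.H.: Average-Case Analysis of the Double Description Method and the Beneath-Beyond Algorithm, *Discrete & Computational Geometry* **37**, 175–204, 2007.
7. Boucheron, S., Bousquet, O., and Lugosi, G.: Theory of Classification: A Survey of Some Recent Advances, *ESAIM: Probability and Statistics* **9**, 323–375, 2005.
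8. Clarkson, K.L., and Shor, P.W.: Applications of Random Sampling in Computational Geometry, II, *Discrete & Computational Geometry* **4**, 387–421, 1989.
9. Ewald, G., Larman, D.G., and Rogers, C.A.: The Directions of the Line Segments and of the $r$-Dimensional Balls on the Boundary of a Convex Body in Euclidean Space, *Mathematika* **17**, 1–20, 1970.
10. Gonzalez, T.F.: Clustering to Minimize the Maximum Intercluster Distance, *Theoretical Computer Science* **38**, 293–306, 1985.
11. Goodrich, M.T., and Kitagawa, R.: Making Quickhull More Like Quicksort: A Simple Randomized Output-Sensitive Convex Hull Algorithm, arXiv:2409.19784, 2024.
12. Har-Peled, S., and Harb, E.: Revisiting Random Points: Combinatorial Complexity and Algorithms, arXiv:2208.03829, 2022.
13. Hudson, B., Miller, G., and Phillips, T.: Sparse Voronoi Refinement, in *Proceedings of the 15th International Meshing Roundtable*, pp. 339–356, 2006.
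14. Kamenev, G.K.: A Class of Adaptive Algorithms for Approximating Convex Bodies by Polyhedra, *Computational Mathematics and Mathematical Physics* **32**, 114–127, 1992.
15. McMullen, P.: The Maximum Numbers of Faces of a Convex Polytope, *Mathematika* **17**, 179–184, 1970.
16. Motwani, R., and Raghavan, P.: *Randomized Algorithms*, Cambridge University Press, Cambridge, 1995.
17. Overmars, M.H., and van Leeuwen, J.: Further Comments on Bykat's Convex Hull Algorithm, *Information Processing Letters* **10**, 209–212, 1980.
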